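# CHARACTERIZING EMERGENT FEEDBACK IN CAUSAL ABSTRACTION VIA CUBE TILINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A causal model without edges can have strong abstractions with every directed acyclic graph. We ask which feedback can arise in the same way. With three-valued or real high-level variables, every directed graph can. Binary variables behave differently. Suppose the low-level model is acyclic and each of its variables has private noise that can produce any value. We prove that the equalities among high-level potential outcomes then always describe a periodic tiling of Euclidean space by unit cubes, and that every such tiling occurs. The result allows arbitrary low-level value ranges, latent confounding, and non-constructive mappings. It holds on the full canonical intervention domain and on its two target-relevant restrictions. Feedback first appears with three binary variables. By the resolution of Keller's conjecture, feedback in which every variable has a direct effect in every state first appears with eight. Finally, we construct a strong abstraction of 64 independent coins in which the direct effects among 32 variables form a strongly connected graph in every state.

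## 1 INTRODUCTION

A high-level structural causal model (SCM) abstracts a low-level one when the two agree under corresponding interventions (Rubenstein et al., 2017). In the strong $\tau$-abstraction of Beckers & Halpern (2019), the state mapping $\tau$ determines this correspondence. Every high-level intervention must have an implementation, and every implementation must give the right outcome.

Anonymous (2026) showed that these requirements still allow causal edges to appear from nothing: a single edgeless model has strong abstractions with every DAG. The mapping in that construction solves the high-level equations and treats the low-level state as their noise. The same paper proposed two smaller intervention domains, $\mathcal J_\tau$ and $\mathcal J_\tau^{\mathrm{rel}}$, which admit sums and other common aggregations.

That work takes both models to be acyclic. The definitions need only unique solutions, as Beckers & Halpern (2019, footnote 1) point out. This raises three questions: *(i) Can strong abstraction create feedback? (ii) Does an acyclic low-level model place any constraint on that feedback? (iii) Can the feedback be present in every state?*

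With at least three values per variable, one edgeless model yields every directed graph (Theorem 1). This is a short extension of the earlier construction.

Our main result concerns binary high-level variables. Record which potential outcomes of each variable coincide in all contexts. If the low-level model is acyclic and noisy, these equalities must be those of a periodic cube tiling, with one dimension for each variable and one cube for each state. Conversely, every such tiling gives a strong abstraction of independent coins (Theorem 2). Necessity uses consistency only on the smallest domain, $\mathcal J_\tau^{\mathrm{rel}}$, and assumes no form for $\tau$. We also obtain all strong abstraction mappings from independent bits to bits. The constructive ones correspond to the ordinary grid (Corollary 3).

The characterization turns the third question into geometry. A variable has no direct effect at a state exactly when two cubes share a full facet. Keller (1930) conjectured that such a pair always exists, which is true up to dimension seven and false from dimension eight. The same threshold therefore governs emergent feedback. We then build tilings with a stronger property: in every state, each variable reaches every other through direct effects (Theorem 4).

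## 2 PRELIMINARIES

The low-level variables $X_1,\dots,X_n$ are listed in causal order and have arbitrary ranges. The high-level variables are $Y_1,\dots,Y_m$. Both state spaces, $\mathcal X$ and $\mathcal Y$, are full products. For a binary state $y$, let $y^{\oplus j}$ be the state with coordinate $j$ flipped. Directed graphs have no self-loops.

**Definition 2.1** (Noisy acyclic models). The model $M_L$ is *noisy* if its context space is a product $\mathcal H\times\prod_r\mathcal E_r$, its equations are
$$X_r=f_r(X_{<r},H,E_r),$$
and $f_r(x_{<r},h,\cdot)$ is onto $\mathcal X_r$ for all $x_{<r}$ and $h$.

The shared variable $H$ permits latent confounding. Examples include real additive-noise models whose noise ranges over $\mathbb R$, and edgeless models $X_r=E_r$. We call the binary edgeless model *independent bits*.

**Definition 2.2** (Uniquely solvable models). Write the high-level equations as $Y_j=F_j(Y,u)$, where $F_j$ does not depend on $Y_j$ and $u$ ranges over any set. The model $M_H$ is *uniquely solvable* if it has exactly one solution in each context under each hard intervention.

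All high-level models below are uniquely solvable. The next definition follows Beckers & Halpern (2019) and Anonymous (2026).

**Definition 2.3** (Abstraction on a domain). Let $\mathrm{Rst}(i)$ be the set of states that agree with a hard intervention $i$. For a surjection $\tau:\mathcal X\to\mathcal Y$, call $i$ *canonical*, with image $\omega_\tau(i)=k$, if $\tau(\mathrm{Rst}(i))=\mathrm{Rst}(k)$. Let $\mathcal D$ be a set of canonical interventions. Then $M_H$ *abstracts $M_L$ on $\mathcal D$* if $\omega_\tau(\mathcal D)$ contains every high-level hard intervention and some surjective context map $\gamma$ satisfies
$$\tau\big(M_L^i(h,e)\big)=M_H^{\omega_\tau(i)}\big(\gamma(h,e)\big)\qquad\text{for all } i\in\mathcal D \text{ and all }(h,e).$$
The abstraction is *strong* if $\mathcal D$ contains all canonical interventions.

Let $R_j$ be the set of coordinates on which $\tau_j$ depends, and put $R_K=\bigcup_{j\in K}R_j$. The domain $\mathcal J_\tau^{\mathrm{rel}}$ consists of the canonical interventions that assign only coordinates in $R_K$, where $K$ is the set assigned by their image. The domain $\mathcal J_\tau$ also permits assignments outside $R_{[m]}$. All three domains have the same image under $\omega_\tau$ (Anonymous, 2026, Equation 5). An abstraction on any of them is therefore an abstraction on $\mathcal J_\tau^{\mathrm{rel}}$.

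**Definition 2.4** (Response patterns and active edges). A *pattern* is a tuple $\sigma=(\sigma_1,\dots,\sigma_m)$ of labelings of $\{0,1\}^m$, taken up to renaming the labels of each $\sigma_j$. The *response pattern* of a binary model labels $y$ by a potential outcome:
$$\sigma_j(y)=\big(u\mapsto F_j(y,u)\big).$$
An edge $j\to k$ is *active at $y$* if $\sigma_k(y)\ne\sigma_k(y^{\oplus j})$. These edges form the *active graph* at $y$.

An active edge is a direct effect, in some context, with the remaining variables held at $y$. The causal graph is the union of the active graphs.

**Definition 2.5** (Tiling patterns). A pattern is a *tiling pattern* if
$$\text{for all } y\ne y' \text{ there is } j \text{ with } y_j\ne y'_j \text{ and } \sigma_j(y)=\sigma_j(y'). \tag{1}$$
We call such a $j$ a *witness* for $y,y'$.

The name reflects a standard fact about cube tilings, proved in Appendix B.

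**Proposition 2.1** (Geometric form). *Name the labels by numbers in $[0,1)$. Then (1) holds if and only if the cubes*
$$z-\sigma(z \bmod 2)+[0,1)^m,\qquad z\in\mathbb Z^m, \tag{2}$$
*tile $\mathbb R^m$. Every $2\mathbb Z^m$-periodic tiling by translates of $[0,1)^m$ has this form.*

## 3 WHEN STRONG ABSTRACTION CREATES ARBITRARY FEEDBACK

**Theorem 1** (One edgeless model, every directed graph). *Fix $m$. There is a finite noisy edgeless model whose strong abstractions with three-valued variables realize every directed graph on $[m]$. The edgeless model on $2m$ real variables does the same with real high-level variables, analytic mechanisms, and analytic mappings of rank $m$.*

**Construction.** In the finite case, take $X_j\in\{0,1,2,*\}$. Given a graph, put $Y_j=X_j$ when $X_j\ne *$. When $X_j=*$, put $Y_j=1$ if some parent equals $2$, and $Y_j=0$ otherwise. The value $2$ is never passed along an edge, so the equations have one solution, which defines $\tau$. In the real case, we damp the mechanisms of Anonymous (2026) so that they form a contraction. Appendix A gives the proof.

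The finite construction needs a value that has an effect but is never itself an effect. Two values leave no room for this device. The next section shows what remains possible.

## 4 CHARACTERIZING BINARY ABSTRACTIONS

### 4.1 A NECESSARY AND SUFFICIENT CONDITION

**Theorem 2** (Binary abstractions are cube tilings). *For a pattern $\sigma$, the following are equivalent:*

1. *$\sigma$ is the response pattern of a binary model that abstracts some noisy acyclic model on $\mathcal J_\tau^{\mathrm{rel}}$.*
2. *$\sigma$ is a tiling pattern.*
3. *$\sigma$ is the response pattern of a strong abstraction of independent bits.*

**Construction.** Given a tiling pattern, take one bit $X_{j,s}$ for each $j$ and each label $s$ of $\sigma_j$. The high-level equations are
$$Y_j=X_{j,\sigma_j(Y)}. \tag{3}$$
Each variable reads one of its own bits, and the other variables determine which one. Condition (1) gives (3) exactly one solution $\tau_\sigma(x)$ for every $x$. We call $\tau_\sigma$ the *lookup mapping* of $\sigma$.

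**Example 4.1** (Feedback from six coins). Let
$$\sigma_1(y)=y_3(1-y_2),\qquad \sigma_2(y)=y_1(1-y_3),\qquad \sigma_3(y)=y_2(1-y_1).$$
These functions are the Araújo–Feix/Baumeler–Wolf process (Baumeler & Wolf, 2016). The three sets $\{\sigma_j=1\}$ and the two points $000,111$ partition $\{0,1\}^3$ into subcubes. Two states in $\{\sigma_j=1\}$ have witness $j$. States in different subcubes differ in a coordinate that is fixed in both, and its two labels are $0$. Hence (1) holds.

The resulting model is a strong abstraction of six independent bits. In the context $X_{j,s}=s$, its equations are $Y_j=\sigma_j(Y)$, so each variable depends on both others. The model has no causal order, even one that varies with the context.

*Proof sketch of necessity.* Consider an intervention that fixes all high-level variables except $Y_j$. It has an implementation that leaves free only the variables private to $\tau_j$ and at most one shared variable, which we call its pivot. Suppose two outputs have the same pivot at some state. By steering two low-level runs with partly common noise and combining their contexts, we obtain a high-level system with two solutions. This excludes a common pivot, and a further argument separates the pivots across states.

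The high-level mechanisms may still share $H$. We show that giving each its own copy of $H$ preserves unique solvability. The proof follows the low-level causal order to the first coordinate that rules out a given high-level state. For any $d$ unassigned high-level variables, the $2^d$ possible solutions now partition a product of $d$ sets into proper boxes. Any two boxes in such a partition have complementary sides in some coordinate (Grytczuk et al., 2004). That coordinate is the witness in (1). Appendix C contains the proof.

For independent bits, the theorem also determines the mapping.

**Corollary 3** (All strong abstraction mappings of independent bits). *A mapping $\tau:\{0,1\}^n\to\{0,1\}^m$ defines a strong abstraction of independent bits if and only if it is the lookup mapping of a tiling pattern, up to renaming bits, complementing bits, and adding ignored bits. It is constructive, meaning that the $R_j$ are disjoint, if and only if every $\sigma_j$ is constant.* (Proof: Appendix D.)

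Constant labels give a translate of the ordinary grid. Every other $2\mathbb Z^m$-periodic cube tiling thus gives a non-constructive strong abstraction.

Theorem 2 also restricts the causal graph. Since (3) has a unique solution for every $x$, a tiling pattern is a *process function* in the sense used in work on indefinite causal order. Every directed cycle in the graph of a process function contains two nodes with a common parent (Tselentis & Baumeler, 2023, Theorem 5). So a binary model whose graph is a single directed cycle abstracts no noisy acyclic model on any of the three domains.

### 4.2 THE ROLE OF THE ASSUMPTIONS

For two binary variables, edges in both directions leave the states $00$ and $11$ without a witness. Theorem 1 shows that a third value removes this obstruction. The noise and the domain are also needed.

**Proposition 4.1** (Dropping noise or shrinking the domain).

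1. *For $m\ge2$, every uniquely solvable binary model is a strong abstraction of an edgeless two-variable model that is not noisy.*
2. *A binary two-variable model with edges in both directions abstracts a noisy edgeless model on a suitably small domain.*

(Proof: Appendix D.)

## 5 FEEDBACK IN EVERY STATE

The last variable of an acyclic model has no direct effect. Example 4.1 retains a local form of this property: at the state $100$, the variable $Y_2$ has no outgoing active edge. One might expect every abstraction of an acyclic model to have such a state. This is true for at most seven variables.

**Theorem 4** (Thresholds for emergent feedback). *Consider binary models on $m$ variables that abstract a noisy acyclic model on any one of the three domains.*

1. *Such a model can have a directed cycle if and only if $m\ge3$.*
2. *Every variable can have an outgoing active edge in every state if and only if $m\ge8$.*
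3. *If $m\ge32$, the active graph can be strongly connected in every state.*

*In each existence claim, the model can be a strong abstraction of $2m$ independent bits.*

*Proof sketch.* The variable $Y_j$ has no outgoing active edge at $y$ exactly when $\sigma(y)=\sigma(y^{\oplus j})$. In (2), this means that two cubes share a facet. Part 2 follows from Theorem 2 and the resolution of Keller's conjecture (Perron, 1940; Mackey, 2002; Brakensiek et al., 2022).

Part 3 needs a new tiling, because a graph without sinks may still have a proper set of nodes with no outgoing edges. We replace each coordinate of Mackey's tiling by a group of four variables, one of which is marked in each state. The three unmarked variables form a cycle and act on the marked one. They also determine a bit that affects the mark in every other group. Mackey's tiling gives the marked variable an edge back to an unmarked one. Appendix E has the details.

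These effects can be seen in interventional distributions. Give the bits in (3) distinct biases in $(0,1)$. Then $j\to k$ is active at $y$ exactly when flipping $y_j$ changes $P(Y_k=1\mid \mathrm{do}(Y_{-k}=y_{-k}))$. No low-level bit has any effect on another.

## 6 RELATED WORK

**Graphs under abstraction.** The closest result is Theorem 1 of Anonymous (2026), from which we take the use of a solution map as $\tau$. Massidda et al. (2024) relate high-level edges to low-level paths for linear acyclic models. Rubenstein et al. (2017) derive cyclic equilibrium models from dynamics on a chosen set of interventions. Grouping variables can also produce cyclic graphs (Wahl et al., 2023). Our necessity result ranges over all abstraction mappings.

**Processes without causal order.** Baumeler & Wolf (2016) study logically consistent classical processes with no causal order, and Tselentis & Baumeler (2023) study their graphs. Condition (1) appears as pairwise exclusivity in Dourdent et al. (2025). That literature assumes separate parties and consistency under all local operations. Theorem 2 derives the same structure from abstraction, although the high-level mechanisms may be confounded and need not include all local operations. Vilasini & Renner (2022) explain cyclic processes through acyclic fine-grainings under spacetime constraints.

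**Cube tilings and box partitions.** Our last step in the necessity proof is a theorem of Grytczuk et al. (2004), based on the parity argument of Alon et al. (2002); see also Kisielewicz & Przesławski (2008). With two labels, tiling patterns correspond to unique sink orientations (Szabó & Welzl, 2001; Schurr, 2004), and active graphs are the analogue of the L-graphs of Gao et al. (2020). Replacing coordinates by blocks goes back to Lagarias & Shor (1992). We know of no earlier tiling shown to have strongly connected active graphs throughout.

**Limitations.** Theorem 2 characterizes response patterns. It does not say that every model with a tiling pattern is an abstraction of a noisy acyclic model. Its proof uses consistency in every context and does not cover agreement in distribution alone. The case $m=7$ of Theorem 4 relies on a published computer-assisted proof. For strong connectivity with more than one variable, we locate the least $m$ only between 8 and 32.

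## 7 CONCLUSION

Strong abstraction can create feedback from independent variables. With three values, every directed graph occurs. With two values and a noisy acyclic low-level model, the possible response patterns are exactly the $2\mathbb Z^m$-periodic cube tilings. Feedback then requires three variables, can be free of sinks from eight variables on, and can connect all variables in every state from 32 on.

## AI USE STATEMENT

An AI system produced the results and text of this paper. No experiments were run, and the new proofs have not been machine-checked.

## A PROOF OF THEOREM 1

The following lemma isolates the argument of Anonymous (2026, Appendix A) in a form that does not need a causal order.

**Lemma A.1** (Solution maps). *Let $B_1,\dots,B_m$ be disjoint sets of low-level coordinates. Consider equations $Y_j=F_j(Y,x)$, where $F_j$ depends on $x$ only through $x_{B_j}$. Assume:*

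1. *For each $x\in\mathcal X$, there is exactly one solution $\tau(x)$.*
2. *For each $j$ and $c\in\mathcal Y_j$, some value of $x_{B_j}$ makes $F_j$ identically $c$.*
3. *If $\omega_\tau(i)=(K\leftarrow b)$, $j\notin K$, and $y_K=b$, then $F_j(y,\cdot)$ does not depend on the coordinates assigned by $i$.*

*Then these equations define a uniquely solvable strong $\tau$-abstraction of the edgeless model $X=E$. Condition 3 holds whenever each $F_j(y,\cdot)$ depends on a single coordinate.*

*Proof.* By condition 2, any high-level intervention can be reproduced by assigning the corresponding blocks. Condition 1 then gives unique solvability. This assignment has the required image, since the remaining blocks can be made constant as well.

Let $\omega_\tau(i)=(K\leftarrow b)$, $x=M_L^i(e)$, and $y=\tau(x)$. Then $y_K=b$. For $j\notin K$, condition 3 gives $y_j=F_j(y,x)=F_j(y,e)$. Thus $y$ solves the intervened equations in context $e$, which proves consistency with the identity context map.

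For the last claim, suppose $i$ assigns the single coordinate on which $F_j(y,\cdot)$ depends. Then $\tau(\mathrm{Rst}(i))$ contains at most one state that agrees with $y$ outside $j$. This contradicts $j\notin K$. □

*Proof of Theorem 1.* In the finite construction, any solution has $Y_j=2$ exactly when $X_j=2$. This determines all right-hand sides, and the resulting state is a solution. Each equation reads one low-level coordinate and can be made any constant. Lemma A.1 applies. When $X_j=*$, the equation depends on exactly the prescribed parents.

In the real case, put $w_j(y)=\big(1+\exp(-m^{-1}\sum_{k\in\mathrm{pa}(j)}y_k)\big)^{-1}$ and
$$F_j(y,x)=\log\big((1-w_j(y))e^{x_{j,0}}+w_j(y)e^{x_{j,1}}\big).$$
For a parent $k$,
$$\left|\frac{\partial F_j}{\partial y_k}\right|=\frac1m\cdot\frac{w_j(1-w_j)\,|e^{x_{j,1}}-e^{x_{j,0}}|}{(1-w_j)e^{x_{j,0}}+w_je^{x_{j,1}}}\le\frac1m.$$
The derivative is nonzero when $x_{j,0}\ne x_{j,1}$, so the graph is as prescribed. The map $F(\cdot,x)$ contracts the maximum norm with constant $(m-1)/m$, giving condition 1. The pair $(c,c)$ gives condition 2.

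If $i$ assigns $c$ to a member of pair $j$, every state in its image satisfies $y_j\ge c+\log\min\{w_j(y),1-w_j(y)\}$. This bound does not involve $y_j$ on the right, so the image cannot leave $Y_j$ unrestricted. Condition 3 follows.

By the implicit function theorem, $\tau$ is analytic with Jacobian $(I-\partial_yF)^{-1}\partial_xF$. The columns of $\partial_xF$ for the $x_{j,0}$ form a positive diagonal matrix, so the rank is $m$. □

## B PROPERTIES OF TILING PATTERNS

*Proof of Proposition 2.1.* Work on the torus $(\mathbb R/2\mathbb Z)^m$. Two half-open unit arcs of $\mathbb R/2\mathbb Z$ are disjoint exactly when their left endpoints differ by $1$. For endpoints $y_j-\sigma_j(y)$ and $y'_j-\sigma_j(y')$, this says that $j$ is a witness. So (1) holds exactly when the $2^m$ cubes are disjoint.

Cutting each circle at all endpoints divides the torus into finitely many half-open cells of positive volume. Each cube is a union of cells. Disjoint cubes have total volume $2^m$ and hence cover every cell.

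Finally, each translate of $[0,1)^m$ contains exactly one integer point $z$. Its corner is $z-\theta$ for some $\theta\in[0,1)^m$. In a periodic tiling, $\theta$ depends only on $z\bmod 2$. □

**Lemma B.1** (Lookup models). *For a tiling pattern $\sigma$, the equations (3) define a strong abstraction of independent bits with response pattern $\sigma$.*

*Proof.* A state $y$ solves (3) on a subcube of low-level states that fixes $m$ bits. By (1), these $2^m$ subcubes are disjoint. Each contains a fraction $2^{-m}$ of all states, so they form a partition. Setting all $X_{j,s}$ to $c$ makes equation $j$ constant, and each $F_j(y,\cdot)$ reads one bit. Apply Lemma A.1. Two potential outcomes of $Y_j$ coincide exactly when they read the same bit. □

The next lemma is due to Grytczuk et al. (2004). We include its proof, which follows Alon et al. (2002).

**Lemma B.2** (Minimal box partitions). *Suppose $Z_1\times\dots\times Z_d$ is partitioned into $2^d$ boxes, all of whose sides are nonempty proper subsets. Then any two of the boxes have complementary sides in some coordinate.*

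*Proof.* Identify points of $Z_j$ that belong to the same sides. We may then assume each $Z_j$ is finite. Choose independent, uniformly random subsets $O_j\subseteq Z_j$ of odd size. A side meets $O_j$ in an odd number of points with probability $1/2$: toggling one point inside the side and one outside reverses this parity.

Let $N$ count the boxes that meet $\prod_jO_j$ in an odd number of points. Then $\mathbb EN=2^d2^{-d}=1$. Also, $N$ is always odd, since the boxes partition this set of odd size. Hence $N=1$ for every choice.

Suppose two boxes have no complementary sides. If their $j$th sides intersect, let $O_j$ be one common point. Otherwise, take one point from each side and one outside both. Both boxes then count toward $N$, a contradiction. □

## C PROOF OF THEOREM 2

Statement 2 implies statement 3 by Lemma B.1, and statement 3 implies statement 1 by restricting the domain. For the remaining implication, let the binary model $M_H$ abstract the noisy acyclic model $M_L$ on $\mathcal J_\tau^{\mathrm{rel}}$. We call the interventions in this domain *allowed*.

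### C.1 LINES AND PIVOTS

First remove the variables outside $R_{[m]}$. Substitute their equations into the later ones and include their private noise in $H$. The remaining model is noisy and acyclic. Neither $\tau$ nor any allowed intervention involves the removed variables, so the abstraction is unchanged. We may thus assume $R_{[m]}=[n]$.

Let $P_j=[n]\setminus R_{[m]\setminus\{j\}}$ be the set of coordinates private to $\tau_j$. These sets are disjoint. A *$j$-line* is a pair $\{y,y^{\oplus j}\}$. An intervention whose image is a $j$-line is allowed exactly when it assigns nothing in $P_j$.

Write $F_j(y,h,e)$ for $F_j(y,\gamma(h,e))$. Since $\gamma$ is onto, this does not change the response pattern. Let $i$ be allowed, let $D$ be the set of variables that $\omega_\tau(i)$ leaves unassigned, and let $y\in\tau(\mathrm{Rst}(i))$. Consistency and unique solvability give
$$\tau\big(M_L^i(h,e)\big)=y\iff F_j(y,h,e)=y_j\ \text{ for all } j\in D. \tag{4}$$
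This includes the empty intervention.

**Lemma C.1** (Small implementations). *Each $j$-line $\ell=\{y,y^{\oplus j}\}$ has an allowed implementation $i_\ell$ whose set $T_j(y)$ of unassigned coordinates has one of two forms:*

1. *$T_j(y)=P_j$.*
2. *$T_j(y)=P_j\cup\{r\}$, where $r$ lies in no $P_k$, and $\tau_j$ on $\mathrm{Rst}(i_\ell)$ is a nonconstant function of $x_r$ alone.*

*In the second case, call $r$ the pivot of $\ell$. For each $h$, the function $F_j(y,h,\cdot)$ is nonconstant and depends only on $e_{T_j(y)}$. If there is a pivot $r$, it depends only on $e_{\le r}$, and $e_r$ can give it either value whatever $e_{<r}$ is.*

*Proof.* Start with any allowed implementation of $\ell$. If it can be extended to all coordinates outside $P_j$ while keeping $\tau_j$ nonconstant, we have the first case.

Otherwise $\tau_j$ does not depend on $x_{P_j}$ on its cylinder. It is nonconstant there, so two states of the cylinder that differ in a single coordinate $r\notin P_j$ have different images. Assign their common values outside $P_j\cup\{r\}$. The image is still $\ell$. Since $r\in R_j\setminus P_j$, it lies in no $P_k$.

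In both cases, consistency gives $F_j(y,h,e)=\tau_j(M_L^{i_\ell}(h,e))$. The intervened solution uses only the noise of unassigned coordinates, and that noise can produce every state of the cylinder. With a pivot, the value is a nonconstant function of $f_r(x_{<r},h,e_r)$. The remaining claims follow from acyclicity and Definition 2.1. □

Fix one such implementation for every line. These choices do not depend on $h$.

### C.2 SEPARATING THE PIVOTS

In this subsection, fix any $h$ and omit it from the notation.

**Lemma C.2** (Two runs with common noise). *Let $i,i'$ be any low-level interventions. Suppose no coordinate in a set $C$ is assigned by both. There are $e,e'$ with*
$$e_C=e'_C,\qquad M_L(e)\in\mathrm{Rst}(i),\qquad M_L(e')\in\mathrm{Rst}(i').$$

*Proof.* Build both contexts in causal order. Outside $C$, choose the two noise values separately to meet any requirements. Inside $C$, at most one run has a required value. Choose noise that produces it, and use the same noise in the other run. □

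**Lemma C.3** (Distinct pivots at one state). *For each $y$, the sets $T_1(y),\dots,T_m(y)$ are disjoint.*

*Proof.* Suppose the $j$-line and the $k$-line through $y$ have the same pivot $r$, where $j\ne k$. Keep the other high-level coordinates at $y$ and display only $(y_j,y_k)$. Rename values so that $y=00$.

Let $a_c(e)$ be the value of $F_j$ when $y_k=c$, and let $b_c(e)$ be the value of $F_k$ when $y_j=c$. Each of these four functions belongs to one line of the square. By unique solvability, each $e$ admits exactly one pair $(p,q)$ with
$$a_q(e)=p,\qquad b_p(e)=q. \tag{5}$$
The lines of $a_0$ and $b_0$ have pivot $r$.

*The other two lines also share a pivot.* Extend the implementation for $a_0$ by a value of $X_r$ that gives the image $10$. This intervention leaves $P_j$ unassigned. The implementation for $b_0$ leaves $P_k\cup\{r\}$ unassigned. Apply Lemma C.2 to these two interventions with $C=P_j\cup P_k\cup\{r\}$. We obtain
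$$\tau(M_L(e))=10,\qquad \tau(M_L(e'))\in\{00,01\}.$$
By (4), $a_0(e)=1$ and $b_1(e)=0$. Since $a_0$ depends only on $e_C$, also $a_0(e')=1$. The second outcome is therefore $01$, so $a_1(e')=0$ and $b_0(e')=1$.

Outside $C$, the functions $b_1$ and $a_1$ can depend only on their pivots. Unless they have a common pivot outside $C$, we can combine $e$ and $e'$ into one context with
$$a_0=1,\qquad b_1=0,\qquad a_1=0,\qquad b_0=1.$$
Both $10$ and $01$ would solve (5). Hence $a_1$ and $b_1$ have a common pivot $s\ne r$.

*Two shared pivots give two solutions.* Extend the implementation for $a_0$ by a value of $X_r$ that gives $00$. Extend the implementation for $b_1$ by a value of $X_s$ that gives $11$. These interventions leave $P_j$ and $P_k$ unassigned, respectively. Lemma C.2 gives new contexts $e,e'$ that agree on $P_j\cup P_k$ and have outcomes $00$ and $11$. By (4),
$$a_0(e)=b_0(e)=0,\qquad a_1(e')=b_1(e')=1.$$
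Replace $e_s$ by $e'_s$ in $e$. The resulting context has $a_0=b_0=0$ and $a_1=b_1=1$. Both $00$ and $11$ solve (5), a contradiction. □

**Lemma C.4** (Disjoint blocks). *The sets $B_j=\bigcup_yT_j(y)$ are disjoint.*

*Proof.* Fix $j$ and $c\in\{0,1\}$. Let $i$ be an allowed implementation of $Y_j\leftarrow c$, and let $S\subseteq R_j$ be the set it assigns. Take any $y$ with $y_j=c$. By Lemmas C.1 and C.3, there is a context $e^*$ with $F_k(y,e^*)=y_k$ for all $k\ne j$.

For $k\ne j$, the set $S$ misses $P_k$. It also misses the pivot of the $k$-line through $y$, if there is one. Indeed, changing $e^*$ at that pivot can change $F_k(y,\cdot)$. By (4), this changes the solution under $i$, which does not depend on $e_S$. Thus
$$S\cap T_k(y)=\varnothing\qquad(k\ne j,\ y_j=c). \tag{6}$$

Now suppose the $j$-line through $y$ has a pivot $r\notin S$. Build a context $e$ in causal order, subject to three requirements:

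- On $\bigcup_{k\ne j}T_k(y)$, use $e^*$.
- On $S$, choose noise that produces the values assigned by $i$.
- At $r$, choose noise that makes $F_j(y,e)=1-c$.

The three sets of coordinates are disjoint. By Lemma C.1, the last requirement can be met and is unaffected by later choices. The second requirement gives $M_L(e)=M_L^i(e)$, and the first gives $\tau(M_L^i(e))=y$. Equation (4) for the empty intervention then gives $F_j(y,e)=c$, a contradiction.

Every $j$-line contains a state with $y_j=c$. So $S$ contains the pivots of all $j$-lines. By (6), none of them lies in $T_k(y)$ when $k\ne j$ and $y_j=c$. This holds for both values of $c$. Since the private sets are disjoint and contain no pivots, the lemma follows. □

### C.3 SEPARATING THE SHARED NOISE

Each $F_j$ now depends on the context only through $(h,e_{B_j})$. Put $Z_j=\mathcal H\times\prod_{r\in B_j}\mathcal E_r$ and
$$A_j(y)=\{(h,e_{B_j})\in Z_j: F_j(y,h,e)=y_j\}.$$
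By Lemma C.1, this is a nonempty proper subset of $Z_j$. A point of $\prod_j Z_j$ may use a different value of $H$ in each factor.

**Lemma C.5** (Separate copies of the shared noise). *Let $Q$ be a face of $\{0,1\}^m$ with a nonempty set $D$ of free coordinates. The boxes $\prod_{j\in D}A_j(y)$, for $y\in Q$, partition $\prod_{j\in D}Z_j$.*

*Proof.* Let $i$ be an allowed implementation of $Q$, assigning the set $S$. Fix a point $\zeta=(h_j,\eta_{B_j})_{j\in D}$ of the product. Define $x\in\mathrm{Rst}(i)$ in causal order. Use the assigned values on $S$. For $r\in B_j\setminus S$ with $j\in D$, put $x_r=f_r(x_{<r},h_j,\eta_r)$. Choose the other values arbitrarily.

For each $j\in D$, Definition 2.1 extends $\eta_{B_j}$ to a noise vector $e^j$ with
$$M_L^i(h_j,e^j)=x.$$
By (4), $(h_j,\eta_{B_j})\in A_j(\tau(x))$. Thus $\zeta$ lies in the box of $\tau(x)$.

Let $y\in Q$ differ from $\tau(x)$. Let $r$ be the least index such that no state in $\mathrm{Rst}(i)\cap\tau^{-1}(y)$ begins with $x_{\le r}$. This index exists and is positive, because that set is nonempty and does not contain $x$.

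Take any $(h,e)$ with $M_L^i(h,e)=x$. By minimality of $r$ and Definition 2.1, some $e'$ agrees with $e$ before $r$ and gives the outcome $y$ under $i$ and $h$. By the choice of $r$,
$$\text{no noise vector that agrees with } e \text{ through } r \text{ gives this outcome.} \tag{7}$$

It follows that $r\in B_j$ for some $j\in D$. Otherwise, by (4), we could replace $e'_r$ by $e_r$ without changing the outcome, contrary to (7). Moreover, $(h,e_{B_j})\notin A_j(y)$. Otherwise we could replace $e'_{B_j}$ by $e_{B_j}$ without changing the outcome, again contrary to (7).

The index $j$ is determined by $r$, so it does not depend on $(h,e)$. Taking $(h,e)=(h_j,e^j)$ gives $(h_j,\eta_{B_j})\notin A_j(y)$. Thus $\zeta$ is not in the box of $y$. □

*Proof of Theorem 2.* Take $y\ne y'$ and let $D$ be the set of coordinates where they differ. Apply Lemma C.5 to the face they span, and then apply Lemma B.2. For some $j\in D$, the sets $A_j(y)$ and $A_j(y')$ are complementary. Since $y'_j=1-y_j$, this says that $F_j(y,h,e)=F_j(y',h,e)$ in every context. Hence $j$ is a witness. □

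## D PROOFS OF COROLLARY 3 AND PROPOSITION 4.1

*Proof of Corollary 3.* Lemma B.1 gives sufficiency, and its proof is unaffected by renamed, complemented, or ignored bits.

Conversely, let $\tau$ define a strong abstraction of $X=E$. A cylinder that maps onto a $j$-line contains two adjacent states with different images. The intervention that fixes their common bits is canonical. Consistency gives
$$F_j(y,x)=x_{r_j(y)}\oplus c_j(y)$$
for some coordinate $r_j(y)$ and bit $c_j(y)$. By Lemma C.4, different values of $j$ use disjoint sets of coordinates.

Let $i$ implement $Y_j\leftarrow0$. For $y_j=0$, choose $x\in\mathrm{Rst}(i)$ with $\tau(x)=y$. Suppose $i$ leaves $r_j(y)$ unassigned, and flip that bit to get $x'\in\mathrm{Rst}(i)$. In context $x'$, the state $y$ satisfies all equations except the $j$th. Consistency under $i$ gives $\tau(x')=y$, whereas consistency under the empty intervention gives $\tau(x')\ne y$.

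So $i$ assigns $r_j(y)$, and $F_j(y,x)=0$ shows that the assigned value is $c_j(y)$. Thus $c_j(y)$ depends only on the coordinate $r_j(y)$. After complementing bits, $F_j(y,x)=x_{r_j(y)}$. The labels $\sigma_j=r_j$ are then the response pattern, which is a tiling pattern by Theorem 2, and $\tau=\tau_\sigma$.

If all $\sigma_j$ are constant, $\tau_\sigma$ is a projection onto distinct bits. Otherwise $\sigma_k(y)\ne\sigma_k(y^{\oplus j})$ for some $y$ and $j\ne k$. Give these two bits of block $k$ different values. Set all bits of each block $l\ne j,k$ to $y_l$. Changing block $j$ from all zeros to all ones now changes $\tau_k$, so $R_k$ contains a bit of block $j$. Every bit $X_{j,\sigma_j(y')}$ belongs to $R_j$, as one sees by making the other blocks constant at $y'$. Hence $R_j\cap R_k\ne\varnothing$. □

*Proof of Proposition 4.1.* For part 1, let $X_1$ range over the high-level interventions that leave some variable unassigned. Let $X_2$ range over all uniquely solvable deterministic systems of $m$ binary equations. In context $u$, put $X_1=\varnothing$ and let $X_2$ be the system $F(\cdot,u)$. Define $\tau(k,s)$ as the solution of $s$ under $k$.

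The empty intervention and all full assignments are consistent, and the latter cover the full high-level assignments. The intervention $X_1\leftarrow k$ is consistent with image $k$, because $X_2$ can be any constant system.

It remains to consider $X_2\leftarrow s$. Its cylinder image consists of the states that satisfy at least one equation of $s$. For each $D\subseteq[m]$, exactly $2^{m-|D|}$ states satisfy the equations in $D$. By inclusion–exclusion, the number that satisfy none is
$$\sum_{D\subseteq[m]}(-1)^{|D|}2^{m-|D|}=1.$$
For $m\ge2$, the complement of one state is not a face. So $X_2\leftarrow s$ is not canonical, and the abstraction is strong.

For part 2, take the edgeless model with $X_0\in\{1,2\}$ and $X_1,X_2\in\{0,1,*\}$. If $X_j\ne*$, put $Y_j=X_j$. Otherwise put $Y_j=Y_{3-j}$ when $X_0=j$, and $Y_j=0$ when $X_0\ne j$. Each context gives an acyclic system, and both edges occur. Let $\tau$ be the solution map. Allow the interventions that assign values in $\{0,1\}$ to a subset of $\{X_1,X_2\}$. Each is consistent with the corresponding assignment to the $Y_j$, and every high-level intervention is covered. □

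## E PROOF OF THEOREM 4

By Theorem 2, it suffices to consider tiling patterns. The patterns constructed below have labels in $\{0,1\}$, so their lookup models use $2m$ bits.

**Adding a variable.** Given a tiling pattern $\sigma$ on $m\ge2$ variables, put $\bar y=(y_1,\dots,y_{m-1},y_m\oplus y_{m+1})$. Define $\sigma'_j(y)=\sigma_j(\bar y)$ for $j\le m$, and $\sigma'_{m+1}(y)=\sigma_m(\bar y)$.

If $\bar y=\bar y'$, any coordinate where $y,y'$ differ is a witness. Otherwise a witness for $\bar y,\bar y'$ gives one for $y,y'$. The new active graphs are the old ones with node $m$ duplicated. This preserves cycles, the absence of sinks, and strong connectivity. Existence therefore needs proof only for $m=3,8,32$.

### E.1 THE THRESHOLDS THREE AND EIGHT

For $m=2$, edges in both directions violate (1) at $00,11$. Example 4.1 has a cycle for $m=3$. This proves part 1.

For part 2, we use two published results.

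- For $m\le7$, every tiling of $\mathbb R^m$ by translates of the unit cube contains two cubes whose corners differ by a standard basis vector (Perron, 1940; Brakensiek et al., 2022).
- There are 256 vectors in $\{0,1,2,3\}^8$ such that any two differ by exactly $2$ in some coordinate and differ in at least two coordinates (Mackey, 2002).

Apply the first result to (2). The labels lie in $[0,1)$, so corners that differ by the $j$th basis vector have equal labels. Hence $\sigma(y)=\sigma(y^{\oplus j})$ for some $y$, and $j$ is a sink at $y$.

Write each of Mackey's vectors as $2z+\rho$ with $z,\rho\in\{0,1\}^8$. Two vectors differ by $2$ in coordinate $a$ exactly when their $z_a$ differ and their $\rho_a$ agree. So every $z$ occurs once, and $z\mapsto\rho(z)$ is a tiling pattern. Comparing $z$ with $z^{\oplus a}$ gives
$$\rho_a(z^{\oplus a})=\rho_a(z),\qquad \rho_b(z^{\oplus a})\ne\rho_b(z)\ \text{ for some } b\ne a. \tag{8}$$
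This proves part 2.

### E.2 STRONG CONNECTIVITY

**A group of four bits.** Index $w\in\{0,1\}^4$ by $\mathbb Z/4\mathbb Z$ and put
$$d_0=w_0\oplus w_1,\quad d_1=w_1\oplus w_2,\quad d_2=w_2\oplus w_3,\quad d_3=w_3\oplus w_0\oplus1.$$
These bits have odd sum, so exactly one differs from the other three. Let $p=p(w)$ be its index and $\varphi(w)$ the majority value. Up to complementation, $\varphi$ is the four-bit function of Ambainis (2006). Flipping $w_k$ changes $d_{k-1}$ and $d_k$, which gives the following table.

| Bit flipped | New value of $p$ | Effect on $\varphi$ |
|---|---|---|
| $p$ | $p-1$ | unchanged |
| $p+1$ | $p+1$ | unchanged |
| $p+2$ | $p+3$ | changed |
| $p+3$ | $p+1$ | changed |

For $\lambda\in\{0,1\}$, let the *mark* $\mu(w,\lambda)$ be the member of $\{p,p+1\}$ congruent to $\lambda$ modulo $2$. With $\lambda$ fixed, flipping the marked bit preserves both the mark and $\varphi$. Hence, for each $\lambda$, the pairs
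$$L(w,\lambda)=\{w,w^{\oplus\mu(w,\lambda)}\}$$
partition $\{0,1\}^4$, and $\varphi$ is constant on each pair.

**The pattern.** Split $y\in\{0,1\}^{32}$ into eight groups $y^1,\dots,y^8$ of four bits. Let $\pi(y)\in\{0,1\}^8$ list their parities. With $\rho$ as in (8), define
$$\lambda_a(y)=\rho_a(\pi(y))\oplus\varphi(y^1)\oplus\dots\oplus\varphi(y^8).$$
Give bit $k$ of group $a$ the label $1$ if $k=\mu(y^a,\lambda_a(y))$, and the label $0$ otherwise.

**It is a tiling pattern.** Take $y\ne y'$. If $L(y^a,\lambda_a(y))$ and $L(y'^a,\lambda_a(y'))$ are disjoint for some $a$, they disagree in a coordinate that is fixed in both. That coordinate is unmarked in both states, so it is a witness. This covers the case $\varphi(y^a)\ne\varphi(y'^a)$.

Now suppose all values of $\varphi$ agree. There is a group $a$ with $y^a\ne y'^a$ and $\rho_a(\pi(y))=\rho_a(\pi(y'))$. If the parity vectors agree, any differing group works. Otherwise take their witness under $\rho$. Then $\lambda_a(y)=\lambda_a(y')$, so the two pairs in group $a$ are disjoint or equal. If they are equal, their common marked bit is a witness.

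**Its active graphs are strongly connected.** Fix $y$ and a group $a$. By (8), flipping a bit of this group changes $\lambda_a$ exactly when it changes $\varphi(y^a)$. The table gives the resulting marks:

- If the mark is $p$, flipping $p+1$, $p+2$, or $p+3$ moves it to $p+2$, $p+3$, or $p+1$, respectively.
- If the mark is $p+1$, flipping $p$, $p+3$, or $p+2$ moves it to $p+3$, $p+2$, or $p$, respectively.

Moving a mark changes the labels at its old and new positions. So the three unmarked bits of each group form a directed cycle, and each has an active edge to the marked bit.

Let $b\ne a$. All flips in group $a$ have the same effect on $\rho_b(\pi(y))$. Among its unmarked bits, one preserves $\varphi(y^a)$ and two change it. At least one of them therefore changes $\lambda_b$. This moves the mark of group $b$, giving an active edge to a bit that is unmarked at $y$. Thus all 24 unmarked bits lie in one strongly connected component.

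Finally, flip the marked bit of group $a$. This preserves $\varphi(y^a)$ and, by (8), changes $\rho_b(\pi(y))$ for some $b\ne a$. The mark of group $b$ moves, so the marked bit has an active edge to an unmarked bit. Every marked bit therefore lies in the same component. This proves part 3. □
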